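# Finite Sample Bounds for KNN Roadmaps and Their Sharp Growth Rate in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic roadmaps (PRMs) are commonly built by joining each sample to its $K$ nearest neighbors, with $K$ fixed in advance. Shaw et al. left open how many uniform samples such a roadmap needs to answer a query that admits a path of clearance $\delta$. We prove a finite sample bound in every dimension $d\ge2$. It gives failure probability at most $\gamma$ on any given query once $K\ge C/\gamma$, where $C$ is an absolute constant. For large $d$ and $K$, we then determine the worst-case number of samples up to a factor $(1\pm\varepsilon)^d$. If a $\delta$-ball occupies a fraction $p\in[e^{-d^2},4^{-d}]$ of the free space, this number is $\varphi(K^{1/d})^d/p$, where $\varphi(\kappa)=\kappa^2/(2\sqrt{\kappa^2-1})$ for $\kappa\le\sqrt2$ and $\varphi(\kappa)=1$ afterwards. A large but subexponential $K$ therefore costs a factor of about $(d/(8\ln K))^{d/2}$ in samples. The constants in our proofs are too large for numerical use.

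## 1 Introduction

A planner that calls a PRM as a subroutine must decide when to stop sampling. In Task and Motion Planning (TAMP), it makes this decision for every motion in every candidate plan, so it would benefit from a rule that converts a passage width into a sample count.

Shaw et al. [1] gave such a rule for the radius PRM. Their TAMP experiments, however, use the $K$-nearest neighbor (KNN) PRM, whose size is linear in the number of samples. They tried to transfer their bound through an effective connection radius, found the result vacuous, and left a KNN bound as future work. The difficulty is that their argument needs every part of the space to be well sampled. When $K$ is fixed, a large sample contains many gaps and clusters that break the graph locally.

This paper resolves the question with two theorems. Theorem 1 is a finite sample guarantee for a given query in any dimension $d\ge2$. The number of neighbors it requires depends only on the failure probability. It does not grow with the dimension, the sample count, the length of the path, or the narrowness of the passage.

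Theorem 2 gives matching upper and lower bounds on the growth rate of the sample complexity. It applies when $d$ and $K$ are large and the relative volume $p$ of a clearance ball lies between $e^{-d^2}$ and $4^{-d}$. The volumetric count $1/p$ is correct to exponential order only when $K\ge2^{d/2-o(d)}$. With a large fixed $K$, about $(d/(8\ln K))^{d/2}/p$ samples are necessary and sufficient. In the worst case, then, the gap between radius and KNN roadmaps is superexponential in the dimension, and no tighter analysis can close it.

## 2 Background and Problem Formulation

Let $X_{free}\subset\mathbb R^d$, $d\ge2$, be a Borel set of finite positive volume. We write $|\cdot|$ for both volume and Euclidean norm, and $B_r(x)$ or $B^d_r(x)$ for a closed ball. The letters $c,C$ denote positive absolute constants whose values may change. Subscripts mark dependence on other parameters.

We use the KNN PRM of [1,3]. It draws $n$ i.i.d. uniform samples from $X_{free}$. Each sample attempts an undirected edge to each of its $K$ nearest other samples, and an edge is kept if its segment lies in $X_{free}$. The start $x_s$ and goal $x_g$ attempt edges to their $K$ nearest samples in the same way. The PRM *succeeds* if the resulting graph joins $x_s$ to $x_g$.

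**Definition 1 (Clear Query).** A query $(x_s,x_g)$ is *$\delta$-clear* if some continuous path $\sigma$ from $x_s$ to $x_g$ has $B_\delta(\sigma(t))\subset X_{free}$ for all $t$. We set $p=|B_\delta|/|X_{free}|$.

Increasing $K$ only adds edges. Increasing $n$ can remove edges, so we ask for success at all sample counts beyond a threshold.

**Definition 2 (Sample Complexity).** Let $n^*=n^*(d,K,p,\gamma)$ be the least $n_0$ with the following property. For every $n\ge n_0$, every free space, and every $\delta$-clear query with $|B_\delta|/|X_{free}|=p$, the KNN PRM succeeds with probability at least $1-\gamma$.

## 3 Percolation Bounds for KNN PRMs

We first cross a small convex region, and then link many such regions with enough redundancy to avoid local failures. All proofs are deferred to the supplemental material.

Take $K\ge16$, and define $\lambda$ and $r$ by
$$\lambda=\frac{n}{2|X_{free}|},\qquad \lambda|B_r|=\frac K{16},\qquad\text{so that}\qquad np=\frac K8\Big(\frac\delta r\Big)^d. \tag{1}$$
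Let $\Pi$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$. Let $\Pi^+$ be its union with an independent process of intensity $3\lambda$. List the points of $\Pi\cap X_{free}$ in random order, then the other points of $\Pi^+\cap X_{free}$ in random order, then further uniform points. The first $n$ form an i.i.d. sample $N$. By Chernoff's bound, with probability at least $1-2e^{-n/6}$,
$$\Pi\cap X_{free}\subset N\subset\Pi^+. \tag{2}$$

**Definition 3 (Cells and Routes).** A *cell* is a convex body $\Omega$ of diameter at most $40dr$. Its *local degree* is
$$D(\Omega)=\lambda\min_{x\in\Omega}|B_r(x)\cap\Omega|.$$
For $a,b\in\Omega$, a *chain* is a sequence $a=x_0,x_1,\dots,x_m=b$ with $m\ge2$, steps of length at most $r$, and $x_1,\dots,x_{m-1}\in\Pi\cap\Omega$. It is a *route* if each $B_r(x_i)$ contains at most $K$ points of $\Pi^+\cup\{a,b\}$.

Suppose that (2) holds, $\Omega\subset X_{free}$, and $a,b$ are samples or query endpoints. Each vertex of a route then attempts an edge to every sample within distance $r$, so the route lies in the roadmap. This remains true if the analysis is run with any real $K\ge16$ below the planner's actual number of neighbors.

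**Lemma 1 (Crossing a cell).** Let $\Omega$ be a cell with local degree $D$, and fix $a,b\in\Omega$.

(a) There is no chain from $a$ to $b$ with probability at most $2e^{-cD/d^{14}}$. There is no route with probability at most $2e^{-cD/d^{14}}+K(40d)^de^{-K/11}$.

(b) If $d\ge C$ and $K\le e^{\sqrt d}$, there is no route with probability at most $C/D$.

Part (b) removes the dimension from the requirement on $K$. Its proof counts routes with weights given by a random walk. In high dimension two such walks rarely meet, so the count has small variance.

To obtain many independent cells inside one passage, we use cells that are thin in a few coordinates and nearly as wide as the passage in the others. Put
$$k=\min\{\lfloor d/2\rfloor,10\},\qquad \Omega_\rho=[-6r,6r]^{2k}\times B^{d-2k}_\rho .$$
This is a cell whenever $2r\le\rho\le2dr$.

**Lemma 2 (Linking cells).** Let $2r\le\rho\le2dr$ and let $h\ge2$ be an integer. Suppose that for all $a,b\in\Omega_\rho$, the probability of having no route is at most $\xi$. If a polygonal path of length $L$ and clearance $\rho+25hr$ joins $x_s$ to $x_g$, then the KNN PRM fails with probability at most
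$$C\big(\xi+e^{-cK}+(1+L/r)\,2^{-h^k/2}\big).$$

The next lemma eliminates the path length and estimates the local degrees.

**Lemma 3 (Short paths and local degrees).**

(a) For a $\delta$-clear query and $0<s<\delta$, there are points $x_s=z_0,\dots,z_M=x_g$ on the clear path with $|z_i-z_{i-1}|\le2s$ and $M\le2(2\delta/s)^d/p$. The polygon through them has clearance $\delta-s$ and length at most $4\delta(2\delta/s)^d/p$.

(b) Let $0<\eta<1$. If $d\ge C_\eta$ and $C_\eta\le\rho/r\le2d$, then
$$D(\Omega_\rho)\ge c_\eta K\exp\Big(-(1+\eta)\frac{dr^2}{8\rho^2}\Big).$$
In every dimension, $D(\Omega_{2r\sqrt d})\ge cK$.

(c) If $r/\sqrt2\le\rho\le dr$, then $D(B_\rho)\ge\frac K{32d}\big(1-\frac{r^2}{4\rho^2}\big)^{d/2}$.

Together, these lemmas give a non-vacuous KNN bound.

**Theorem 1 (KNN PRM Guarantee).** There is an absolute constant $C$ with the following property. Let $d\ge2$, $0<\gamma<1/2$, and
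$$K_0=\big\lceil C\min\{1/\gamma,\ d^{14}\ln(1/\gamma)\}\big\rceil .$$
If $K\ge K_0$ and
$$n\ge\frac{K_0}{p}\left[C\left(\sqrt d+\Big(\ln\frac1{p\gamma}\Big)^{1/k}\right)\right]^d,$$
then the KNN PRM succeeds on any given $\delta$-clear query with probability at least $1-\gamma$.

## 4 The Tradeoff Between Samples and Neighbors

Theorem 1 contains a factor $d^{d/2}$ that the radius bound of [1] lacks. A heuristic calculation suggests that this factor is real.

In high dimension, almost all samples in a tube of radius $\delta$ lie near its wall. Of the $K$ neighbors of such a sample, only about $K(1-r^2/4\delta^2)^{d/2}$ need lie in the tube. Paths should propagate when this number exceeds one. Writing $\kappa=K^{1/d}$, the critical value of $r/\delta$ for $\kappa\le\sqrt2$ is
$$u=2\sqrt{1-\kappa^{-2}}. \tag{3}$$
By (1), this corresponds to $(np)^{1/d}\approx\kappa/u$. We therefore define
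$$\varphi(\kappa)=\begin{cases}\dfrac{\kappa^2}{2\sqrt{\kappa^2-1}},&1<\kappa\le\sqrt2,\\[2mm] 1,&\kappa\ge\sqrt2.\end{cases}$$
This function is continuous, and it decreases strictly from $\infty$ to $1$ on $(1,\sqrt2]$. Our main result confirms the prediction in both directions.

**Theorem 2 (Sharp Growth Rate).** For all $\varepsilon,\gamma\in(0,1/2)$ there are $K_1,d_1$, depending only on $\varepsilon$ and $\gamma$, such that the following hold for all $d\ge d_1$ and $K\ge K_1$.

(i) If $p\ge e^{-d^2}$ and $np\ge\big((1+\varepsilon)\varphi(K^{1/d})\big)^d$, then the KNN PRM succeeds on any given $\delta$-clear query with probability at least $1-\gamma$.

(ii) For each $p\le4^{-d}$ there are a free space and a $\delta$-clear query with this value of $p$, depending only on $d$ and $p$, on which the KNN PRM succeeds with probability at most $\gamma$ whenever $np\le\big((1-\varepsilon)\varphi(K^{1/d})\big)^d$.

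In particular, for $e^{-d^2}\le p\le4^{-d}$ and fixed $\gamma$,
$$(p\,n^*)^{1/d}=(1+o(1))\,\varphi(K^{1/d})\qquad\text{as }\min\{d,K\}\to\infty .$$

The instance in (ii) is a straight corridor with a wall of zero thickness. Samples outside the corridor cannot be reached, but they use up the connection attempts of the samples inside.

## 5 Consequences for Planners

In this section $\gamma$ is fixed, $d\to\infty$, and $e^{-d^2}\le p\le4^{-d}$. All statements concern the worst case.

**Few neighbors.** If $K\to\infty$ and $\ln K=o(d)$, expanding $\varphi$ near $1$ gives
$$n^*=\frac1p\left(\frac{(1+o(1))\,d}{8\ln K}\right)^{d/2}.$$

**The radius bound as a heuristic.** Shaw et al. use a refinement of their radius bound to schedule samples for a KNN PRM. Their closed-form bound is $(2+o(1))^d/p$, and $\varphi(\kappa)=2$ at $\kappa=\sqrt6-\sqrt2\approx1.035$. That sample count is therefore sufficient if $K^{1/d}$ exceeds $\sqrt6-\sqrt2$ by a fixed margin. It is insufficient if $K^{1/d}$ falls short by a fixed margin.

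**The best number of neighbors.** The roadmap makes $nK$ connection attempts, and $\kappa\varphi(\kappa)$ is minimized at $\kappa^2=3/2$. Hence
$$\min_K\,n^*K=\frac1p\Big(\frac{3\sqrt3}4+o(1)\Big)^d,$$
and this rate is attained at $K=\lceil(3/2)^{d/2}\rceil$.

**Grids versus random samples.** Take a randomly shifted cubic grid of spacing $2\delta/\sqrt d$, with $K=2d$. The grid points nearest to a point $z$ of the clear path lie in $B_\delta(z)$ and are joined by axis edges, so this roadmap solves every $\delta$-clear query. By (4) below, it has at most $(\pi e/2)^{d/2}/p<2.07^d/p$ free vertices in expectation. Uniform sampling with the same $K$ needs $(d/((8+o(1))\ln d))^{d/2}/p$ samples.

## 6 Related Work

Finite sample guarantees for PRMs go back to Kavraki et al. [2], whose bound involves the path length. Shaw et al. [1] remove that parameter by a covering argument. Both prescribe a connection distance. Karaman and Frazzoli [3] analyze KNN roadmaps asymptotically with $K$ of order $\ln n$.

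The closest result is due to Solovey and Kleinbort [4], who brought percolation theory to this setting. They show that a radius PRM of constant expected degree succeeds as $n\to\infty$ in a fixed dimension, with a larger radius at the start and goal. Our results concern the KNN rule, including at the endpoints, and determine how the sample count depends on clearance and dimension.

Deterministic roadmaps are studied in [5,6,7], and the grid construction in Section 5 is standard there. Tsao et al. [5] also use thin walls in their lower bound, in order to isolate an unsampled region. Panasoff and Solovey [7] propose collision-checking effort as a measure of complexity.

Häggström and Meester [8] proved that two neighbors suffice for an infinite cluster in all of $\mathbb R^d$ when $d$ is large. This does not connect prescribed points inside a passage. Hu [9] obtains connectivity laws on spheres, uniformly in dimension, at logarithmic degree. Intersection volumes like those behind (3) also govern graph-based near-neighbor search [10].

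Several of our tools are borrowed. Weighted second moments over random paths are classical in percolation [11,12], and Charbonneau and Michelen [13] apply them to vacant paths in high dimension. Our walk is the speedy walk of Kannan, Lovász and Simonovits [14], and its mixing bound follows their conductance method. Lemma 5 is a version of Khas'minskii's lemma [15] for bridges, and Lemma 2 is a Peierls argument.

## 7 Conclusion

A number of neighbors depending only on the failure probability gives the KNN PRM a finite sample guarantee in every dimension. For large $d$ and $K$, and $p$ in the stated range, the single function $\varphi$ gives the worst-case growth rate of the sample count.

Our constants are very large, so we do not certify a particular choice such as $K=32$. The dimension-free requirement on $K$ is linear in $1/\gamma$, and we do not know whether a logarithm suffices. The lower bound uses a thin wall, and it remains open how much an assumption on obstacle thickness would help.

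## Supplemental Proofs

### A.1 Standard Tools

For $d\ge2$, the formula for the volume of a ball and Stirling's inequalities give
$$\frac{(2\pi er^2/d)^{d/2}}{2\sqrt d}\le|B_r^d|\le\Big(\frac{2\pi er^2}d\Big)^{d/2},\qquad |B_1^{d-1}|\le\sqrt d\,|B_1^d|,\qquad |B_1^d|=\frac{2\pi}d|B_1^{d-2}|. \tag{4}$$
We also use four published results.

- *Mecke's formula* [16]. For $H\ge0$, the expected sum of $H(\omega,\Pi)$ over ordered $j$-tuples $\omega$ of distinct points of $\Pi$ is $\lambda^j\int\mathbf E\,H(\omega,\Pi\cup\omega)\,d\omega$.
- *Harris's inequality* [16]. Decreasing events of a Poisson process are positively correlated.
- *Isoperimetry* [17]. Let $\pi$ be a log-concave probability density on a convex body of diameter at most $\Delta$, partitioned into measurable sets $S_1,S_2,S_3$. Then $\pi(S_3)\ge(2\operatorname{dist}(S_1,S_2)/\Delta)\min\{\pi(S_1),\pi(S_2)\}$.
- *Cheeger's inequality* [18]. If the stationary flow of a reversible chain out of every set $S$ is at least $\Phi\min\{\pi(S),\pi(S^c)\}$, then its spectral gap is at least $\Phi^2/8$.

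Call a location $x$ *quiet* if $B_r(x)$ contains at most $K/2$ points of $\Pi^+$. The count has mean $K/4$, so a fixed location is quiet with probability at least $1-e^{-K/11}$.

### A.2 A Random Walk in a Cell

Fix a cell $\Omega$. Let $\ell(x)=|B_r(x)\cap\Omega|$ and $\ell=\min_\Omega\ell(x)$, so that $D=\lambda\ell$. Consider the walk that moves from $x$ to a uniform point of $B_r(x)\cap\Omega$. Write $P$ for its operator and $f_t(x,y)$ for its $t$-step density.

The walk is reversible with respect to $\pi(x)\propto\ell(x)$, which is log-concave as a convolution of indicators of convex sets. Thus $g_t(x,y)=f_t(x,y)/\pi(y)$ is symmetric. Both $\sup f_t$ and $\sup g_t$ are nonincreasing in $t$, and $f_t\le1/\ell$.

**Lemma 4 (Mixing).** Let $G=(40d)^{2d}$. Then $g_t\le G$ for all $t\ge1$. There is an integer $\tau\le Cd^5\ln d$ such that $1/2\le g_t\le3/2$ for all $t\ge\tau$.

*Proof.* Shrinking $\Omega$ about $x$ by the factor $1/(40d)$ gives
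$$\ell(x)\ge(40d)^{-d}|\Omega|. \tag{5}$$
Hence $g_1\le|\Omega|^2/\ell^2\le G$.

Let $|x-y|\le r/(2d)$ and $\ell(x)\ge\ell(y)$. Shrink $B_r(x)\cap\Omega$ about $x$ by the factor $1-1/(2d)$. The result lies in $B_r(x)\cap B_r(y)\cap\Omega$ and has volume at least $\ell(x)/2$. The one-step laws from $x$ and $y$ are therefore within $1/2$ in total variation, and so are the two-step laws.

Given $S\subset\Omega$, set
$$S_1=\{x\in S:P^2(x,S^c)<1/4\},\qquad S_2=\{x\in S^c:P^2(x,S)<1/4\},$$
and let $S_3$ be the rest. Then $\operatorname{dist}(S_1,S_2)\ge r/(2d)$. By reversibility, the flow of $P^2$ out of $S$ is at least $\pi(S_3)/8$.

If $\pi(S_1)<\pi(S)/2$ or $\pi(S_2)<\pi(S^c)/2$, then $\pi(S_3)\ge\frac12\min\{\pi(S),\pi(S^c)\}$. Otherwise isoperimetry gives $\pi(S_3)\ge cd^{-2}\min\{\pi(S),\pi(S^c)\}$. Since $P^2$ is positive semidefinite, Cheeger's inequality bounds its norm on mean-zero functions by $1-cd^{-4}$. Finally, for $t\ge2$,
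$$|g_t(x,y)-1|=\big|\langle g_1(x,\cdot)-1,\ P^{t-2}(g_1(\cdot,y)-1)\rangle_\pi\big|\le G(1-cd^{-4})^{(t-2)/2}.\qquad\blacksquare$$

Put $J=\lceil\log_2G\rceil$ and $m=2\tau J\le Cd^7$. Fix $x_0=a$ and $x_m=b$. For $\omega=(x_1,\dots,x_{m-1})\in\Omega^{m-1}$, define the probability density
$$F(\omega)=\frac1{f_m(a,b)}\prod_{i=1}^mf_1(x_{i-1},x_i).$$

**Lemma 5 (Contacts).** Let $\nu$ be a finite measure on $\Omega$ with
$$\sup_{z\in\Omega}\sum_{t=1}^m\int f_t(z,y)\,\nu(dy)\le\beta\le\frac18 .$$
Then $\int F(\omega)\prod_{i=1}^{m-1}\big(dx_i+\nu(dx_i)\big)\le1+19\beta$.

*Proof.* Expand the product. The term without $\nu$ equals $1$. A term with $j\ge1$ factors of $\nu$ is specified by gaps $t_0,\dots,t_j\ge1$ that sum to $m$. Call the corresponding variables $y_1,\dots,y_j$, and put $y_0=a$ and $y_{j+1}=b$. Let $t_i$ be the first largest gap. After the other variables are integrated out, reversibility turns the integrand into
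$$\frac{g_{t_i}(y_i,y_{i+1})}{g_m(a,b)}\ \prod_{l<i}f_{t_l}(y_l,y_{l+1})\ \prod_{l>i}f_{t_l}(y_{l+1},y_l).$$
If $j\le J$, then $t_i\ge\tau$ and the ratio is at most $3$. If $j>J$, it is at most $2G\le2\cdot2^j$.

Replace the ratio by $3\cdot2^j$ and sum freely over the other $j$ gaps, which determine $t_i$. Integrate the variables in order from the largest gap towards the two ends. Each variable, together with its gap, contributes at most $\beta$. There are $j+1$ choices of $i$, so the total is at most $1+3\sum_{j\ge1}(j+1)(2\beta)^j\le1+19\beta$. $\blacksquare$

### A.3 Proof of Lemma 1

Below, sums over $\omega$ run over tuples of distinct points of $\Pi\cap\Omega$, and $\delta_x$ is a point mass.

*Proof of (a).* Let $Z=\lambda^{-(m-1)}\sum_\omega F(\omega)$. Mecke's formula gives $\mathbf EZ=1$. In a second tuple $\omega'$, each point is either new or a point of $\omega$. Therefore
$$\mathbf EZ^2\le\int F(\omega)\left[\int F(\omega')\prod_i\big(dx_i'+\nu_\omega(dx_i')\big)\right]d\omega \tag{6}$$
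with $\nu_\omega=\lambda^{-1}\sum_i\delta_{x_i}$.

If $D\ge40m^2$, then Lemma 5 applies with $\beta=1/40$, and $\mathbf P(Z>0)\ge1/\mathbf EZ^2\ge1/2$. In general, split $\Pi$ into $\lfloor D/(40m^2)\rfloor$ independent processes of equal intensity and apply this bound to each. The probability of having no chain is at most $2\cdot2^{-D/(40m^2)}$.

Every chain is a route if $a$ and $b$ are quiet and each point of $\Pi\cap\Omega$ has at most $K/2$ other points of $\Pi^+$ within distance $r$. By Mecke's formula, this fails with probability at most $(\lambda|\Omega|+2)e^{-K/11}\le K(40d)^de^{-K/11}$. $\blacksquare$

*Proof of (b).* We may assume that $D$, and hence $K\ge16D$, exceeds a large absolute constant.

**Decay of the walk.** By (4), the uniform density on $B_r$ is at most $2\sqrt d$ times the Gaussian density of covariance $(r^2/d)I$. Also $|B_r|/\ell=K/(16D)\le K$. Convolving $t$ times and using (4) again,
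$$f_t\le(2\sqrt d\,K)^t(e/t)^{d/2}/|B_r|.$$
Put $S=10^5$. Since $K\le e^{\sqrt d}$ and $\sup f_t$ is nonincreasing,
$$f_t\le\frac{e^{C\sqrt d}\,4^{-d}}{|B_r|}\quad(t\ge44),\qquad f_t\le\frac{e^{C\sqrt d}\,176^{-d}}{|B_r|}\quad(t\ge S). \tag{7}$$

**Sparse tuples.** Call $\omega$ *sparse* if every ball of radius $44r$ contains at most $2S$ of its points. If $\omega$ is not sparse, then two points in the same half of $\omega$ have indices at least $S$ apart and lie within distance $88r$.

Under $F$, the first half has density $g_{m/2}(x_{m/2},b)/g_m(a,b)\le3$ relative to the walk started at $a$. The same bound holds for the reversed second half and the walk started at $b$. By (7), for large $d$ the tuples that are not sparse have $F$-measure at most
$$6m^2\,88^d\,e^{C\sqrt d}\,176^{-d}\le1/K .$$

**The weighted count.** Let $q(\omega)>0$ be the probability that the fixed locations $x_1,\dots,x_{m-1}$ are all quiet. Define
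$$Z=\lambda^{-(m-1)}\sum_{\omega\text{ sparse}}\frac{F(\omega)}{q(\omega)}\,\mathbf 1\{\text{all points of }\omega\text{ are quiet with respect to }\Pi^+\setminus\omega\}.$$
Mecke's formula gives $\mathbf EZ\ge1-1/K$. If $Z>0$ and $a,b$ are quiet, then there is a route, because $K/2+2S+2\le K$.

**The second moment.** Apply Mecke's formula to a pair $\omega,\omega'$. Inserted points can only destroy quietness, so it is enough to bound the probability that all the locations in $\omega$ and $\omega'$ are quiet.

Let $U=\bigcup_{i=1}^{m-1}B_{2r}(x_i)$. Suppose that $j$ points of $\omega'$ lie in $U$, and let $\omega''$ consist of the others. The $r$-balls about $\omega''$ are disjoint from those about $\omega$, so the probability is at most $q(\omega)q(\omega'')$. Harris's inequality gives $q(\omega')\ge q(\omega'')(1-e^{-K/11})^j$. The probability is thus at most
$$q(\omega)q(\omega')(1+2e^{-K/11})^j .$$
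Consequently (6) holds, with its outer integral restricted to sparse $\omega$, for
$$\nu_\omega=2e^{-K/11}\,\mathbf 1_{U\cap\Omega}\,dx+\frac2\lambda\sum_i\delta_{x_i}.$$

For $t<44$, a walk from $z$ can reach at most $2S$ of the atoms. These times contribute at most $44(2e^{-K/11}+4S/D)$ to the sum in Lemma 5. The total mass of $\nu_\omega$ is at most $4m2^d|B_r|$. By (7), the later times contribute at most $4m^2e^{C\sqrt d}2^{-d}\le1/K$ for large $d$.

We may therefore take $\beta=C/D$, which gives $\mathbf EZ^2\le1+C/D$. The probability of having no route is at most
$$1-\frac{(\mathbf EZ)^2}{\mathbf EZ^2}+2e^{-K/11}\le\frac CD.\qquad\blacksquare$$

### A.4 Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* We fold a wide planar strip into the passage and show that it percolates.

**The strip.** Let $w=h^k$. Enumerate $\{0,\dots,h-1\}^k$ as $c_0=0,c_1,\dots,c_{w-1}$, with consecutive points adjacent in the lattice. Let $\iota(i)$ be the sequence $0,1,\dots,w-1,w-2,\dots,1,0,1,\dots$, which has period $2(w-1)$.

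Choose a positive multiple $M$ of this period with $wL/r\le M\le wL/r+2w$. Place $z_0=x_s,\dots,z_M=x_g$ evenly along the polygon, so that $|z_{i+1}-z_i|\le r/w$. Map the site $(i,j)$ of the strip $\{0,\dots,M\}\times\{0,\dots,w-1\}$ to
$$y_{ij}=z_i+4r\,(c_{\iota(i)},c_j,0)\in\mathbb R^k\times\mathbb R^k\times\mathbb R^{d-2k}.$$
Then $y_{00}=x_s$ and $y_{M0}=x_g$.

Assign the cell $y_{ij}+\Omega_\rho$ to the bonds that leave $(i,j)$ rightwards and upwards. This cell lies within $\rho+\sqrt{20}(4h+2)r\le\rho+25hr$ of $z_i$, so it is free. It contains the $r$-balls about both ends of the bond, and these two balls are disjoint.

**Open bonds.** Give the points of $\Pi$ independent uniform marks. The *anchor* of $(i,j)$ is the point of $\Pi\cap B_r(y_{ij})$ with the smallest mark. The exceptions are $(0,0)$ and $(M,0)$, whose anchors are $x_s$ and $x_g$. A bond is *open* if both anchors exist and a route in its cell joins them. On the event (2), an open path from $(0,0)$ to $(M,0)$ implies success.

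Let $\mu=K/16$. Each of the two balls has fewer than $\mu/2$ points of $\Pi$ with probability at most $e^{-\mu/8}$. Otherwise, given $\Pi$ and $\Pi^+$, each pair of candidates is chosen with probability at most $4/\mu^2$. By Mecke's formula, the expected number of pairs without a route is at most $\mu^2\xi$. A bond is thus closed with probability at most
$$\xi'=4\xi+2e^{-K/128}.$$
The same bound holds when one anchor is $x_s$ or $x_g$.

**Independence.** The state of a bond depends only on points whose first $2k$ coordinates are each within $7r$ of those of $y_{ij}$. Over $w+1$ consecutive columns, $z_i$ moves by at most $r$, and $\iota$ takes each value at most twice. In such a window, two bonds depend on disjoint regions if their vectors $(c_{\iota(i)},c_j)$ differ by at least $4$ in some coordinate.

With $R=4\cdot7^{20}$, any $l$ bonds in one window therefore include $\lceil l/R\rceil$ mutually independent bonds. We may assume $\xi'\le6^{-R}$, since otherwise the lemma is trivial.

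**Contours.** Suppose no open path joins the two bottom corners. By planar duality, a self-avoiding dual path that crosses only closed bonds runs from the bottom side to another side.

If it crosses $l<w$ bonds, it cannot reach the top, so it starts at one of the $2l$ bottom bonds nearest the corners. If it crosses at least $w$ bonds, keep only the first $w$. In both cases the bonds lie in one window. The probability of such a path is at most
$$\sum_{l<w}2l\,3^l\,\xi'^{\lceil l/R\rceil}+M3^w\xi'^{\,w/R}\le C\xi'+M2^{-w}.$$
Here $M2^{-w}\le C(1+L/r)2^{-w/2}$. Finally, $X_{free}$ contains an $r$-ball, so $n\ge K/8$ and (2) fails with probability at most $2e^{-K/48}$. $\blacksquare$

*Proof of Lemma 3.* (a) Take a maximal set of points on the clear path with mutual distances greater than $s$. Their balls of radius $s/2$ are disjoint and free, so there are at most $(2\delta/s)^d/p$ of them. Their closed balls of radius $s$ cover the connected path, so joining points within distance $2s$ gives a connected graph. Take a simple path in it from a point within $s$ of $x_s$ to a point within $s$ of $x_g$, and append $x_s$ and $x_g$. Every point of this polygon is within $s$ of one of its vertices, which gives the clearance.

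(b) For large $d$ we have $k=10$. Write $x=(x',x'')\in\Omega_\rho$ and put $r''=r\sqrt{1-20/d}$. The set $B_r(x)\cap\Omega_\rho$ contains the product of a cube of side $r/\sqrt d$ with a corner at $x'$ and the set $B^{d-20}_{r''}(x'')\cap B^{d-20}_\rho$. By (4),
$$(r/\sqrt d)^{20}\,|B^{d-20}_{r''}|\ge c|B_r|.$$

The intersection of the two balls is smallest when $|x''|=\rho$. In that case, a step of length at most $r''$ stays in $B^{d-20}_\rho$ whenever its direction has cosine at least $\theta=r/(2\rho)$ with the inward normal. The cosine of a uniform direction has density at least $c\sqrt d\,(1-t^2)^{d/2}$. Integrating over $[\theta,\theta+d^{-1/2}]$ gives
$$D(\Omega_\rho)\ge cK\big(1-(\theta+d^{-1/2})^2\big)^{d/2}.$$
Now use $\ln(1-t)\ge-(1+\eta/3)t$ for small $t$, together with $(\theta+d^{-1/2})^2\le(1+\eta/3)\theta^2+(1+3/\eta)/d$. This proves the first claim. The second follows from the first for large $d$, and from (5) for bounded $d$, since $\Omega_\rho\supset B_r$.

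(c) The minimum is attained at a boundary point $x$. The two bounding spheres meet in the rim of a $(d-1)$-dimensional disc of radius $b=r\sqrt{1-r^2/(4\rho^2)}$. The intersection of the balls contains the double cone over this disc with apexes $x$ and the point at depth $r$ below $x$. Its volume is $r|B_b^{d-1}|/d\ge|B_b^d|/(2d)$. $\blacksquare$

### A.5 Proofs of Theorem 1 and Theorem 2(i)

*Proof of Theorem 1.* Denote the constant in the statement by $C_*$. No other constant below depends on it. We may take $K=K_0$. With $A=\ln(1/(p\gamma))$, equation (1) gives $\delta/r\ge C_*(\sqrt d+A^{1/k})$.

Choose $\rho=2r\sqrt d\le\delta/4$ and $h=\lfloor\delta/(100r)\rfloor$. Lemma 3(a) with $s=\delta/2$ supplies a polygon of clearance $\delta/2\ge\rho+25hr$ and length $L\le4^{d+1}\delta/p$.

By Lemma 3(b), $D(\Omega_\rho)\ge cK$. Lemma 1(a) then allows
$$\xi\le2e^{-cK/d^{14}}+K(40d)^de^{-K/11}.$$
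We can also always take $\xi\le C/K$. This follows from the display when $d$ is bounded or $K>e^{\sqrt d}$, and from Lemma 1(b) otherwise. For either term of the minimum defining $K_0$, the quantity $\xi+e^{-cK}$ is therefore an arbitrarily small multiple of $\gamma$ once $C_*$ is large.

We have $h^k\ge(C_*/400)(d+A)$, using that $k=1$ only for $d\le3$. Also $\ln(1+L/r)\le Cd+\ln(1/p)+\ln h$. The last term in Lemma 2 is thus also an arbitrarily small multiple of $\gamma$. $\blacksquare$

*Proof of Theorem 2(i).* Replacing $K$ by $\min\{K,2^{d/2}\}$, we may assume $\kappa\le\sqrt2$. By (1) and (3),
$$\frac r\delta\le\frac u{1+\varepsilon},\qquad u^2\le\frac{8\ln K}d .$$

**Case $K\le e^{\sqrt d}$.** Choose
$$\rho=\Big(1+\frac\varepsilon2\Big)r\sqrt{\frac d{8\ln K}}\le\Big(1-\frac\varepsilon3\Big)\delta,\qquad s=\frac{\varepsilon\delta}6,\qquad h=\Big\lfloor\frac{\varepsilon\delta}{150r}\Big\rfloor .$$
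Then $d^{1/4}/3\le\rho/r\le2d$, and the polygon of Lemma 3(a) has clearance at least $\rho+25hr$.

Lemma 3(b) with $\eta=\varepsilon/2$ gives $D(\Omega_\rho)\ge c_\varepsilon K^{\varepsilon/3}$. By Lemma 1(b), we may take $\xi=C_\varepsilon K^{-\varepsilon/3}$. Moreover,
$$h^{10}\ge c_\varepsilon(\delta/r)^{10}\ge c_\varepsilon d^{5/2},\qquad\ln(1+L/r)\le d^2+C_\varepsilon d+\ln(\delta/r).$$
The bound in Lemma 2 is therefore below $\gamma$ when $K_1$ and $d_1$ are large.

**Case $K>e^{\sqrt d}$.** For large $d$, Theorem 1 covers all $n\ge e^{2d^2}$, so assume $n<e^{2d^2}$. Let $\rho=\min\{\delta,dr\}$. Since $u\ge cd^{-1/4}$, we have $r/\rho\le u/(1+\varepsilon)$ for large $d$. As $\kappa^2-1\ge2/\sqrt d$,
$$\kappa^2\Big(1-\frac{r^2}{4\rho^2}\Big)\ge\kappa^2-\frac{\kappa^2-1}{(1+\varepsilon)^2}\ge1+\varepsilon(\kappa^2-1)\ge1+\frac{2\varepsilon}{\sqrt d}.$$
Lemma 3(c) now gives $D=D(B_\rho)\ge e^{\varepsilon\sqrt d/2}$ for large $d$.

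Apply Lemma 3(a) with $s=\rho/(4d)$. By (1), $(\delta/\rho)^d/p\le\max\{1/p,8n/K\}$, so $M\le e^{3d^2}$. The balls $B_\rho(z_i)$ are free cells, and consecutive balls share at least half their volume. The PRM succeeds if (2) and the following three events hold.

1. Each intersection of consecutive balls contains a point of $\Pi$.
2. In each ball, every two points of $\Pi\cup\{x_s,x_g\}$ are joined by a chain.
3. Each point of $(\Pi\cap X_{free})\cup\{x_s,x_g\}$ has at most $K/2$ other points of $\Pi^+$ within distance $r$.

By Mecke's formula and Lemma 1(a), the total failure probability is at most
$$2e^{-n/6}+Me^{-D/2}+2(M+1)(n+2)^2e^{-cD/d^{14}}+(n+2)e^{-K/11}.$$
Since $n\ge(1+\varepsilon)^d$, this tends to zero uniformly as $d\to\infty$. $\blacksquare$

### A.6 Proof of Theorem 2(ii)

We work directly with the i.i.d. sample and redefine $\lambda$, $r$ and $m$. All $o(1)$ terms are uniform in $K$, $n$ and $p$ as $d\to\infty$.

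**The corridor.** Let
$$T=[-1,3d^2+1]\times B_1^{d-1},\qquad x_s=0,\qquad x_g=3d^2e_1,\qquad\delta=1-1/d .$$
Then $|B_1|\le4|B_\delta|$. For large $d$, the $2$-neighborhood of $T$ has volume at most $Cd^{5/2}3^d|B_1|\le4^d|B_\delta|$. Choose a convex set $Y$ of volume $|B_\delta|/p$ that contains this neighborhood, and put $X_{free}=Y\setminus\partial T$. The query is $\delta$-clear, and every solution stays inside $T$. Every attempted edge between two points inside $T$ is kept.

Set $\lambda=n/|Y|$, so that $\lambda|B_1|\le4np$. Since $\varphi(\kappa)\le\sqrt d$, we have $\lambda|T|\le d^d$ for large $d$. If $\lambda|B_1|\le d^{-3}$, then $T$ contains a sample with probability at most $Cd^{-1/2}$, and we are done.

Otherwise $4((1-\varepsilon)\varphi(\kappa))^d>d^{-3}$. For large $d$ this forces $\varphi(\kappa)\ge1+\varepsilon$, and hence $\kappa\le\sqrt2-c_\varepsilon$. Define $r$ by $\lambda|B_r|=40K$. The two bounds on $\lambda|B_1|$ give
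$$(1+\varepsilon)u\le r\le(40d^3)^{1/d}\kappa\le\sqrt2. \tag{8}$$

A ball of radius $2$ centered in $T$ contains at least $2^dd^{-3}$ samples in expectation, whereas $K\le2^{d/2}$. By Chernoff's bound and a union bound over $x_s$, $x_g$ and the samples in $T$, all roadmap edges in $T$ have length at most $2$ with probability $1-o(1)$.

On this event, a solution with the fewest edges contains an induced path of $m=d^2$ edges, each of length at most $2$, whose vertices are samples in $T$. Let $Q$ count such paths. It suffices to show that $\mathbf EQ=o(1)$.

**The cost of long edges.** Put $v(z)=\lambda|B_{|z|}|$ and
$$W(z)=\begin{cases}1,&|z|\le r,\\ e^{-v(z)/40},&r<|z|\le2,\\ 0,&|z|>2.\end{cases}$$
We claim that
$$\mathbf EQ\le2^m\lambda^{m+1}\int_{T^{m+1}}\prod_{i=1}^mW(x_i-x_{i-1})\,dx_0\cdots dx_m. \tag{9}$$

Fix the positions $x_0,\dots,x_m$. For each edge, fix an endpoint $o_i\in\{x_{i-1},x_i\}$ that attempts it. There are $2^m$ such choices. The ball $E_i=B_{|x_i-x_{i-1}|}(o_i)$ must contain at most $K$ samples besides $o_i$, and those inside $T$ are all adjacent to $o_i$. Since the path is induced, $o_j\notin E_i$ whenever $|i-j|\ge3$.

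For such $i$ and $j$, the centers are farther apart than either radius. Hence $|E_i\cap E_j|\le(3/4)^{d/2}\max\{|E_i|,|E_j|\}$. Let $I$ index the edges longer than $r$. Apply Bonferroni's inequality to the residue class of $I$ modulo $3$ with the largest total volume. For large $d$,
$$\Big|\bigcup_{i\in I}E_i\Big|\ge\frac{1-m(3/4)^{d/2}}3\sum_{i\in I}|E_i|\ge\frac16\sum_{i\in I}|E_i|.$$

The number $H$ of remaining samples in this union must be at most $K|I|$. There are at least $n/2$ remaining samples, since $n\ge2^dd^{-3}$. Writing $v_i=v(x_i-x_{i-1})$, which exceeds $40K$ for $i\in I$,
$$\mathbf P(H\le K|I|)\le e^{K|I|}\,\mathbf Ee^{-H}\le\exp\Big(K|I|-\frac1{20}\sum_{i\in I}v_i\Big)\le\prod_{i\in I}e^{-v_i/40}.$$
This proves (9).

**The cost of staying in the corridor.** Let $\bar x$ denote the last $d-1$ coordinates of $x$. For $0\le\alpha\le d$, set
$$\Lambda=\sup_{|\bar x|\le1}\ \lambda\int W(z)\exp\big(-\alpha(|\bar x+\bar z|^2-|\bar x|^2)\big)\,dz .$$
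Along a path in $T$, these exponential factors telescope to at least $e^{-\alpha}$. Insert them in (9) and integrate $x_m,\dots,x_1$ in turn. This gives
$$\mathbf EQ\le\lambda|T|\,e^\alpha(2\Lambda)^m\le d^de^d(2\Lambda)^{d^2}.$$
It remains to find $\alpha$ with $\Lambda\le1/4$. Changing variables to $v$ shows that
$$\lambda\int_{|z|>r}W\le40e^{-K},\qquad\lambda\int W\le80K. \tag{10}$$

**Case $K\le e^{\sqrt d}$.** Take $\alpha=(d-1)/4$. A uniform unit vector $\theta\in\mathbb R^{d-1}$ satisfies $\mathbf Ee^{t\theta_1}\le e^{t^2/(2(d-1))}$. Averaging over the direction of $\bar z$ therefore gives
$$\Lambda\le\lambda\int W(z)\,e^{-(d-1)|\bar z|^2/8}\,dz .$$
By (4) and $r\ge u\ge d^{-1/2}$, the region $|\bar z|\le(1-\varepsilon/4)r$ contributes at most
$$4\lambda\,|B^{d-1}_{(1-\varepsilon/4)r}|\le160\,dK(1-\varepsilon/4)^{d-1}=o(1).$$
Elsewhere, (8) gives $|\bar z|\ge(1+\varepsilon/2)u$. In this case $u^2=(1-o(1))\,8\ln K/d$, so the exponential is at most $K^{-1-\varepsilon}$ for large $d$. By (10), $\Lambda\le80K^{-\varepsilon}+o(1)$. This is below $1/4$ when $K_1$ and $d_1$ are large.

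**Case $K>e^{\sqrt d}$.** Put
$$b^2=r^2\Big(1-\frac{r^2}4\Big),\qquad\vartheta=\frac{d-1}{2b^2},\qquad\alpha=\frac{\vartheta r^2}2=\frac{d-1}{4-r^2}.$$
By (8), $\alpha\le\min\{\vartheta,d\}$. By (10), the region $|z|>r$ contributes at most $40e^{d-K}=o(1)$.

For $|z|\le r$, we have $W(z)\le\mathbf 1\{|z_1|\le r\}\,e^{(\vartheta-\alpha)(r^2-|\bar z|^2)}$. The resulting Gaussian integral over $\bar z$ is
$$\Big(\frac\pi\vartheta\Big)^{\frac{d-1}2}\exp\Big((\vartheta-\alpha)r^2+\frac{\alpha^2|\bar x|^2}\vartheta\Big)\le\Big(\frac{2\pi eb^2}{d-1}\Big)^{\frac{d-1}2}\le2\sqrt d\,|B_b^{d-1}|,$$
because the exponent is at most $\vartheta b^2=(d-1)/2$. Multiplying by $2r\lambda$ and using (4),
$$\Lambda\le Cd\,\big[\kappa^2(1-r^2/4)\big]^{d/2}+o(1).$$
Finally, (8) gives
$$\kappa^2(1-r^2/4)\le\kappa^2-(1+\varepsilon)^2(\kappa^2-1)\le1-4\varepsilon/\sqrt d .$$
Hence $\Lambda\le Cd\,e^{-2\varepsilon\sqrt d}+o(1)=o(1)$, which completes the proof. $\blacksquare$
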